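# A TURNING QUANTILE INDEX AND RANK INVARIANCE IN RANDOM COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

In single-index quantile regression, changes of the index with the quantile level are often read as differences between individuals. This paper asks when that reading is correct. We suppose that the response is an unknown increasing transformation of a linear index, with integrable random coefficients independent of the covariates, and that its conditional quantiles are single-index at all levels on a connected open set. If one normalized index coefficient is strictly monotone in absolute value, we prove that individuals never exchange ranks on that set, and that the individual of rank $\tau$ has a slope vector parallel to the $\tau$th index. Among nonconstant analytic curves, in any dimension, we characterize exactly those that force this conclusion whenever the index traces them. In the plane they are the curves that repeat no direction, up to sign, away from their endpoints. For smooth paths that turn at a positive rate in the above sense, we also bound the expected size of rank reversals linearly in the error of the single-index approximation.

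## 1. INTRODUCTION

Regression quantiles (Koenker and Bassett, 1978) are a standard tool for describing heterogeneous effects. Let $Q_\tau(x)$ be the $\tau$th conditional quantile of a response $Y$ given covariates $X=x\in\mathbb R^d$, $d\ge2$. Wu, Yu, and Yu (2010) and Kong and Xia (2012) studied the model
$$Q_\tau(x)=m_\tau(\theta_\tau^\top x),\qquad|\theta_\tau|=1,\tag{1}$$
in which both the link $m_\tau$ and the index $\theta_\tau$ may depend on $\tau$. Kong and Xia fitted (1) to the Boston housing data at several levels. They interpreted the movement of $\theta_\tau$ as evidence that different households value the attributes of a house differently.

This interpretation attaches $\theta_\tau$ to an individual. A conditional quantile, however, follows a position in a distribution, and the occupant of that position can change with $x$. To see whether the interpretation is justified, we give every individual an index of his or her own:
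$$Y=G(A+B^\top X).\tag{2}$$
Here $G$ is unknown, continuous, and strictly increasing. The vector $(A,B)\in\mathbb R^{1+d}$ is integrable and independent of $X$, and its law is otherwise unrestricted. Suppose that the quantiles of (2) satisfy (1) at all levels. Is $\theta_\tau$ the direction of $B$ for the individual of rank $\tau$? Does that individual even keep the same rank as $x$ varies?

The answer depends on the shape of the path $\tau\mapsto\theta_\tau$. A constant index allows ranks to be exchanged. Suppose instead that one coordinate of $\theta_\tau$ is strictly monotone in absolute value, or that a ratio of two coordinates with nonvanishing denominator is strictly monotone. Then both answers are yes, however small the connected open set on which (1) holds. The $d+1$ random coefficients are functions of one uniform variable, and almost every link is $G$ composed with an affine map.

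We find the general condition on the path behind this result and show that it is necessary and sufficient for nonconstant analytic curves. When it fails, we construct a population whose index traces the curve, but in which ranks are reversed and the law of the direction of $B$ is not identified. For an index rotating in a plane, the threshold is exactly half a turn.

Rank invariance is usually imposed as an assumption, as in the random coefficient reading of quantile regression (Koenker and Xiao, 2006); see also Chernozhukov and Hansen (2005). Without it, Hoderlein and Mammen (2007) and Sasaki (2015) showed that the gradient of a quantile is an average of individual effects. The closest results to ours are those of Cheung (2010) and Imamura and Kato (2025): integrable random variables are comonotone if their quantiles add at all levels. In the present setting, this covers the case in which the quantiles of $A+B^\top x$ are known to be linear in $x$. In (1) the links are arbitrary, so linearity has to be proved, and for some paths it is false.

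With bounded regressors, random coefficients are usually identified by requiring their law to be determined by its moments (Masten, 2018; Gaillac and Gautier, 2021). In the unrestricted linear model their quantiles are not regularly identified (Escanciano, 2020). Here a restriction on the observed quantiles identifies the law of the direction of $B$ with first moments only, and with $G$ unknown.

Section 2 derives the condition on the path. Section 3 gives examples and returns to the housing data. Assumptions and main results are stated in Section 4 and proved in the Appendix.

## 2. THE INDEX PATH AND RELATED ISSUES

Let $\mathcal D$ be a nonempty connected open subset of the support of $X$. Put $Z_x=A+B^\top x$, and let $q_\tau(x)$ be the $\tau$th quantile of $Z_x$. We always take the version $Q_\tau(x)=G\{q_\tau(x)\}$ of the conditional quantile. For symmetric matrices, $\succeq0$ and $\succ0$ mean positive semidefinite and positive definite.

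### 2.1. Ranks

A *rank at $x_0$* is a uniform random variable $U$ with $Z_{x_0}=q_U(x_0)$ a.s. One always exists if ties are broken at random (Rüschendorf, 2009). The model is *rank invariant on $\mathcal D$* if a single $U$ is a rank at every $x\in\mathcal D$. Two independently drawn individuals then almost surely do not reverse their order on $\mathcal D$.

We work with the integrated quantile
$$L_\tau(x)=\int_0^\tau q_s(x)\,ds=\min\{\mathrm E(WZ_x):0\le W\le1,\ \mathrm EW=\tau\}.\tag{3}$$
The second expression is the usual representation of expected shortfall; see Acerbi and Tasche (2002). It shows that $L_\tau$ is concave, being a minimum of affine functions of $x$. Moreover, $L_0=0$ and $L_1(x)=\mathrm EZ_x$ is affine.

### 2.2. Cancellation of Curvature

For a smooth, compactly supported function $\eta\ge0$, define
$$C_\eta(\tau)=-\int L_\tau(x)\nabla^2\eta(x)\,dx=\int_0^\tau N_s\,ds,\qquad N_s=-\int q_s(x)\nabla^2\eta(x)\,dx.\tag{4}$$
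The matrix $N_s$ is integrable in $s$, because $\int_0^1|q_s(x)|\,ds=\mathrm E|Z_x|$. By Section 2.1,
$$C_\eta(\tau)\succeq0,\qquad C_\eta(0)=C_\eta(1)=0.\tag{5}$$
In smooth models this curvature reflects the conditional variance of $B$ given the outcome, a connection known from Gouriéroux, Laurent, and Scaillet (2000).

Suppose that (1) holds on $\mathcal D$ and that $\eta$ is supported in $\mathcal D$. For $v\perp\theta_s$, integration along lines parallel to $v$ gives $N_sv=0$. Therefore
$$N_s=c(s)\theta_s\theta_s^\top\tag{6}$$
for an integrable scalar function $c$. Thus each level can add or remove curvature only in the direction of its own index, and all curvature must be gone at $\tau=1$.

**Definition.** A measurable path $(\theta_\tau)_{0<\tau<1}$ of unit vectors is *noncancelling* if $c=0$ is the only $c\in L^1(0,1)$ for which
$$\int_0^\tau c(s)\theta_s\theta_s^\top ds\succeq0\quad\text{for all }\tau,\qquad\int_0^1c(s)\theta_s\theta_s^\top ds=0.\tag{7}$$

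A convenient way to check this is through a ratio of quadratic forms,
$$t(\tau)=\frac{\theta_\tau^\top W_1\theta_\tau}{\theta_\tau^\top W_0\theta_\tau},\qquad W_1=W_1^\top,\quad W_0\succeq0,\quad\theta_\tau^\top W_0\theta_\tau>0.\tag{8}$$
Lemma 4.1 shows that it suffices for one such ratio to be strictly increasing. With $W_0=I$, the ratio can be plus or minus the square of a coordinate of $\theta_\tau$. With $W_0=vv^\top$ and $W_1=(uv^\top+vu^\top)/2$, it is $u^\top\theta_\tau/v^\top\theta_\tau$.

We say that the index *traces* a curve $e$ if $\theta_\tau=e\{\sigma(\tau)\}$ for an increasing $C^1$ diffeomorphism $\sigma$ of $(0,1)$. By a change of variables in (7), the index is then noncancelling if and only if $e$ is.

## 3. EXAMPLES AND AN EMPIRICAL REMARK

**Example 3.1 (A constant index).** Let $A$ and $B_1$ be independent standard normal variables, and let $B=B_1\theta_0$. Then $q_\tau(x)=\Phi^{-1}(\tau)\{1+(\theta_0^\top x)^2\}^{1/2}$. Model (1) holds at all levels, but ranks are reversed with positive probability on every open set.

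**Example 3.2 (A transformed location-scale model).** Kong and Xia (2012) illustrate a turning index with $Y=G(\theta_0^\top X+\beta_0^\top X\varepsilon)$, where $\varepsilon$ is independent of $X$. Suppose that $\theta_0$ and $\beta_0$ are linearly independent, that $\beta_0^\top x>0$ on $\mathcal D$, and that $\varepsilon$ has no atoms. Then $\theta_\tau\propto\theta_0+t(\tau)\beta_0$, where $t$ is the quantile function of $\varepsilon$. This $t$ is strictly increasing and has the form (8). By Theorem 4.1, every integrable population (2) that produces these conditional distributions is rank invariant.

**Example 3.3 (Integrability cannot be dropped).** Let $\xi_1,\xi_2$ be independent standard Cauchy variables, and put $A=\xi_1+\xi_2$ and $B=(1,\,2\xi_1-\xi_2)^\top$. For $|x_2|<1/2$,
$$q_\tau(x)=x_1+(2+x_2)t(\tau),\qquad t(\tau)=\tan\{\pi(\tau-1/2)\}.$$
The ratio $t(\tau)$ of the index coefficients is strictly increasing. Nevertheless ranks are reversed, and the $\tau$th quantile of $B_2/B_1$ is $3t(\tau)$.

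**Example 3.4 (Arcs, humps, and spirals).** Let $0\le s\le1$ and $\omega>0$. Lemma 4.1 gives the following.

- The arc $e(s)=(\cos\omega s,\sin\omega s)^\top$ is noncancelling exactly when $\omega\le\pi$.
- The hump $e(s)\propto(1,\,\omega s(1-s))^\top$ is never noncancelling, however small $\omega$ is.
- The spiral $e(s)\propto(1,\,s\cos\omega s,\,s\sin\omega s)^\top$ is noncancelling for every $\omega$, because its first coordinate is positive and strictly decreasing.

**Example 3.5 (Boston housing data).** Kong and Xia (2012) report that the normalized coefficient of air pollution moves from about $-0.2$ at $\tau=0.3$ to about $-0.4$ at $\tau=0.95$. They also observe that the fitted links have similar shapes. Under (2), these findings are connected. If (1) and the strict monotonicity of that coefficient hold at all levels, then Theorem 4.1 forces the links to share one shape and attaches $\theta_\tau$ to the units of rank $\tau$. Estimates at six levels cannot establish these hypotheses, and we do not reanalyze the data.

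## 4. PROPERTIES OF THE RANDOM COEFFICIENTS

We use the following conditions.

**Condition 1.** Model (2) holds, $G$ is continuous and strictly increasing, $(A,B)$ is independent of $X$, and $\mathrm E|A|+\mathrm E|B|<\infty$.

**Condition 2.** The path $\tau\mapsto\theta_\tau$ is measurable, and for almost every $\tau\in(0,1)$, equation (1) holds for all $x\in\mathcal D$.

**Condition 3.** The path is noncancelling.

**Condition 3′.** For some $\Lambda\ge1$, the path is $\Lambda$-Lipschitz. There is a ratio (8), with $W_0$ and $W_1$ of norm at most one, such that $\theta_\tau^\top W_0\theta_\tau\ge1/\Lambda$ and $t'(\tau)\ge1/\Lambda$ almost everywhere.

No densities are assumed, and the links need not be smooth or monotone. We call the links *nondegenerate* if, for almost every $\tau$, $Q_\tau$ is not almost everywhere constant on $\mathcal D$. The *direction* of $B$ is its span $\mathbb RB$. Its law is *identified* if it is the same in all models that satisfy Condition 1 and have the same conditional quantiles on $\mathcal D$. An *analytic curve* is a map from $[0,1]$ to the unit sphere that is real analytic up to and including the endpoints.

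LEMMA 4.1 (Noncancelling paths). *(i) A measurable path is noncancelling if some ratio (8) is strictly increasing on $(0,1)$.*

*(ii) A nonconstant analytic curve $e$ in a two-dimensional subspace is noncancelling if and only if $e(s_1)\ne\pm e(s_2)$ whenever $0<s_1<s_2<1$.*

THEOREM 4.1 (Rank invariance). *Suppose Conditions 1–3 hold, and let $U$ be a rank at a point of $\mathcal D$. Then $U$ is a rank at every point of $\mathcal D$. There are scalar functions $\alpha$ and $\lambda$ such that*
$$A=\alpha(U),\qquad B=\lambda(U)\theta_U\qquad\text{a.s.},$$
*and $Q_\tau(x)=G\{\alpha(\tau)+\lambda(\tau)\theta_\tau^\top x\}$ for almost every $(\tau,x)\in(0,1)\times\mathcal D$. If the links are nondegenerate, then $\lambda(U)\ne0$ a.s., and the law of the direction of $B$ is identified.*

**Remark (Estimation).** Under Conditions 1 and 2 with nondegenerate links, suppose that $\theta_{\tau,1}$ never vanishes and that $\theta_{\tau,2}/\theta_{\tau,1}$ is continuous and strictly increasing. This ratio is then the $\tau$th quantile of the individual rate of substitution $B_2/B_1$. By the delta method, any root-$n$ consistent estimator of $\theta_\tau$ at that one level estimates this quantile at the root-$n$ rate.

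THEOREM 4.2 (Characterization of the curves). *For a nonconstant analytic curve $e$, the following are equivalent.*

*(i) The curve is noncancelling.*

*(ii) Every model that satisfies Conditions 1 and 2 on some $\mathcal D$, with an index tracing $e$, is rank invariant on $\mathcal D$.*

*(iii) In every such model with nondegenerate links, the law of the direction of $B$ is identified.*

*If (i) fails, one model violates both (ii) and (iii). In it, $G$ is the identity, $\mathcal D$ is a ball, and the links are polynomials of degree at most two that are strictly increasing over the range of the index. The law of $(A,B)$ dominates a positive density on $\mathbb R\times V$, where $V$ is the span of the curve.*

The last result does not assume (1). Fix a path, a point $x_0$, a radius $r>0$, and jointly measurable functions $g_\tau$. On the latent scale, the error of the single-index approximation is
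$$\delta=r^{-d}\int_0^1\int_{|x-x_0|\le2r}|q_\tau(x)-g_\tau(\theta_\tau^\top x)|\,dx\,d\tau.$$
Let $(A',B')$ be an independent copy of $(A,B)$, with outcomes $Z_x'$. Let $\mathcal S$ be the event that $Z_x=Z'_x$ for some $|x-x_0|\le r$. It contains every rank reversal in that ball.

THEOREM 4.3 (Stability). *Under Conditions 1 and 3′, there is a constant $K$, depending only on $d$ and $\Lambda$, such that*
$$\mathrm E\{|B-B'|\,1_{\mathcal S}\}\le K\delta/r.\tag{9}$$
*If also $|Z_{x_0}|\le M$ and $r|B|\le M$ a.s., and $U$ is a rank at $x_0$, then*
$$\mathrm E|B-(\theta_U^\top B)\theta_U|\le K(M\delta)^{1/2}/r.\tag{10}$$

**Remark (Scope).** Suppose that Conditions 1 and 3′ hold and $|B|\le\bar b$, but that (1) holds on the ball of radius $2r$ only for $\tau_0\le\tau\le1-\tau_0$. Taking $g_\tau\equiv q_\tau(x_0)$ at the other levels bounds the right side of (9) by a constant times $\bar b\tau_0$.

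The converse in Theorem 4.2 has two limitations. It chooses the speed at which the curve is traced, and its coefficients have finite means but infinite variances. We do not know whether lighter tails would make more curves force rank invariance.

## APPENDIX: Proofs of Results

The constant $K$ may change from line to line. Write $\langle z\rangle=(1+|z|^2)^{1/2}$. Let $S^m$ be the class of smooth scalar, vector, or matrix functions $g(x,a)$, with $a\in\mathbb R$ and $x$ in a fixed ball about zero, such that
$$|\partial_x^{\mathbf i}\partial_a^jg|\le K_{\mathbf ij}\langle a\rangle^{m-j}\qquad\text{for all }\mathbf i,j.$$
Functions of $a$ alone are included. The product and chain rules give three facts.

- $S^mS^{m'}\subset S^{m+m'}$.
- A function that is smooth on a compact set, composed with an element of $S^0$ taking values in that set, lies in $S^0$.
- If $g\in S^m$ and $g\ge\langle a\rangle^m/K$, then $g^\rho\in S^{\rho m}$ for every real $\rho$.

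**Proof of Lemma 4.1.** (i) Let $c$ satisfy (7), and put $k(\tau)=\int_0^\tau c(s)\,\theta_s^\top W_0\theta_s\,ds$. Then $k\ge0$ and $k(0)=k(1)=0$. The function $tk'=c\,\theta^\top W_1\theta$ is integrable, with integral zero. Replace $t$ by its right-continuous version. Write $k(\tau)=\int_0^\tau k'$ for $\tau\le1/2$ and $k(\tau)=-\int_\tau^1k'$ for $\tau>1/2$. Fubini's theorem gives
$$\int_{(0,1)}k(\tau)\,dt(\tau)=-\int_0^1\{t(s)-t(1/2)\}k'(s)\,ds=0.$$
The measure $dt$ charges every interval, and $k$ is continuous. Hence $k=0$, and so $c=0$.

(ii) In an orthonormal basis, write $e=(\cos\phi,\sin\phi)^\top$ with $\phi$ analytic. If no direction is repeated, then $\phi$ is strictly monotone, and its range on $(0,1)$ lies in an interval $(\phi_0-\pi/2,\phi_0+\pi/2)$. Part (i) applies with $t=\pm\tan(\phi-\phi_0)$.

Suppose that a direction is repeated. If $\phi$ is monotone, its range on $(0,1)$ is an interval of length greater than $\pi$. If it is not monotone, it takes a whole interval of values twice. Since $\phi$ has finitely many critical values, in either case there are $0<s_1<s_2<1$ with $e(s_1)=\pm e(s_2)$ and $\phi'(s_1)\phi'(s_2)\ne0$. Hence there are disjoint intervals $J_1\ni s_1$ and $J_2\ni s_2$, and a diffeomorphism $\psi:J_1\to J_2$ with $e\circ\psi=\pm e$. Put $c=1$ on $J_1$, $c=-|(\psi^{-1})'|$ on $J_2$, and $c=0$ elsewhere. Then
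$$\int_0^\tau c\,ee^\top=\int_{J_1}1\{s\le\tau<\psi(s)\}\,e(s)e(s)^\top ds,$$
so $c$ is a nonzero solution of (7). ■

**Proof of Theorem 4.1.** By (5), (6), and Condition 3, $C_\eta\equiv0$ for every smooth $\eta\ge0$ with compact support in $\mathcal D$. Thus the concave function $L_\tau$ has zero distributional Hessian, and it is affine on $\mathcal D$.

Let $U$ be a rank at $x_0\in\mathcal D$, and put
$$D_\tau(x)=\mathrm E[Z_x1\{U\le\tau\}]-L_\tau(x).\tag{A.1}$$
By (3), $D_\tau\ge0$, and $D_\tau(x_0)=0$. An affine function with an interior minimum is constant, so $D_\tau=0$ on $\mathcal D$ for every $\tau$. This says that $\mathrm E(Z_x\mid U)=q_U(x)$ for each $x\in\mathcal D$.

The variables $Z_x$ and $q_U(x)$ have the same law. Equality therefore holds in the conditional Jensen inequality for the strictly convex function $\langle z\rangle$. Hence $Z_x=q_U(x)$ a.s., which is rank invariance.

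Put $\alpha(U)=\mathrm E(A\mid U)$ and $\beta(U)=\mathrm E(B\mid U)$. Using $d+1$ affinely independent points of $\mathcal D$, we obtain $(A,B)=(\alpha(U),\beta(U))$ a.s. By Fubini's theorem, $q_\tau(x)=\alpha(\tau)+\beta(\tau)^\top x$ for almost every $(\tau,x)$. The distributional derivatives of $q_\tau$ orthogonal to $\theta_\tau$ vanish, so $\beta(\tau)=\lambda(\tau)\theta_\tau$.

Nondegenerate links give $\lambda\ne0$ almost everywhere. The direction of $B$ then has the law of $\mathbb R\theta_U$. The same argument applies to any other model that satisfies Condition 1 and has the same quantiles on $\mathcal D$. ■

**Proof of Theorem 4.2.** Theorem 4.1 shows that (i) implies (ii) and (iii). Suppose that (i) fails. By taking $B\in V$, we may assume that $V=\mathbb R^d$, where still $d\ge2$.

We first write down a family of single-index quantiles. We then build a positive measure that reproduces it to second order in $x$, and remove the remainder with a small signed measure. Making a signed representing measure positive by domination is a familiar device for zonoids (Schneider, 2014, Sect. 3.5).

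*Step 1: The target.* Let $k\ge1$ be the largest order of vanishing, at $0$ or at $1$, of a function $v^\top e$ with $v\ne0$. It is finite, because the coordinates of $e$ are linearly independent analytic functions. Put $p=6k$ and $\gamma=1/(16k)$, and take $c$ and $C$ from Lemma 4.4.

Let $s(a)$ be a smooth increasing diffeomorphism from $\mathbb R$ onto $(0,1)$, equal to $|a|^{-\gamma}$ near $-\infty$ and to $1-a^{-\gamma}$ near $+\infty$. Let $f$ be the probability density proportional to $\langle a\rangle^{-17/8}$. Below, $e$, $c$, and $C$ are evaluated at $s(a)$. Define
$$\beta=\langle a\rangle^{7/8}e,\qquad\Xi=-\frac{c\,s'}{f}\,ee^\top,\qquad\ell(x,a)=\beta^\top x+\tfrac12x^\top\Xi x.$$
Since $p\gamma=3/8$, we have $cs'\in S^{-11/8}$. Hence $\beta\in S^{7/8}$ and $\Xi\in S^{3/4}$. Also, $\int_{-\infty}^af\Xi=-C$.

For $x$ in a small ball, $a+\ell(x,a)$ is strictly increasing in $a$. For every $a$, it is also a strictly increasing polynomial of degree at most two in $e^\top x$. Let $a_\tau$ be the $\tau$th quantile of $f$. The image of $f(a)\,da$ under $a\mapsto a+\ell(x,a)$ then has quantiles
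$$a_\tau+\ell(x,a_\tau).\tag{A.2}$$
These satisfy (1) with $\theta_\tau=e\{s(a_\tau)\}$, which traces $e$. In the notation of Lemma 4.6, the density of this image is $\partial_y^2H(x,y)$, where $H=H[f,\ell]$.

*Step 2: A positive measure.* Let $w(a,b)$ be the multiple of $\langle(a,b)\rangle^{-d-5/2}$ for which $\int w\,db=\langle a\rangle^{-5/2}$. For small $\kappa>0$, put
$$f_1=f-\kappa\langle a\rangle^{-5/2},\qquad\bar\beta=\frac f{f_1}\beta,\qquad\Omega=2\langle a\rangle^{-1/2}I+\langle a\rangle^{-5/2}\frac f{f_1}\beta\beta^\top.$$
Then $f_1\ge f/2$, $\bar\beta\in S^{7/8}$, and $\Omega\in S^{-1/2}$. The bound $|\Omega|\le K\langle a\rangle^{-1/2}$ is uniform in small $\kappa$.

Take $\chi_j$ and $\Gamma_j$ from Lemma 4.5, evaluated at $s(a)$. On the support of $\chi_j$, the matrices $\Gamma_j$ and $\Gamma_j^{-1}$ obey the bounds of $S^{-3/16}$ and $S^{1/4}$, because $\gamma p/2=3/16$ and $\gamma(p/2+k)=1/4$. Thus $\Omega_j=\Gamma_j^{-1}\Omega\,\Gamma_j^{-\top}$ obeys the bounds of $S^0$ there. Fix $\kappa$ so small that $\kappa|\Omega_j|\le1/2$ for each $j$. Let $z_1,\dots,z_{3d}$ be the columns of the three matrices
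$$f_1^{-1/2}\chi_j\Gamma_j(I-\kappa\Omega_j)^{1/2},\qquad j=1,2,3.$$
They lie in $S^{17/16-3/16}=S^{7/8}$, and $f_1\sum_iz_iz_i^\top=C-\kappa\Omega$. By the definition of $\Omega$,
$$f_1\Big(\bar\beta\bar\beta^\top+\sum_iz_iz_i^\top\Big)+2\kappa\langle a\rangle^{-1/2}I=f\beta\beta^\top+C.\tag{A.3}$$

Let $\mu_1$ be the measure on $\mathbb R^{1+d}$ with first marginal $f_1(a)\,da$ under which $b$, given $a$, is chosen uniformly from the $6d$ vectors $\bar\beta(a)\pm(3d)^{1/2}z_i(a)$. Put $\mu_0=\mu_1+\kappa w$. This is a positive measure with a finite first moment.

*Step 3: The remainder.* For a measure $\mu$, write $H_\mu(x,y)=\int(y-a-b^\top x)_+\,d\mu$. The spherical symmetry of $w$ gives
$$H_w(x,y)=\int(y-\langle x\rangle a)_+\langle a\rangle^{-5/2}da,\qquad\nabla_xH_w=2\big\langle y/\langle x\rangle\big\rangle^{-1/2}\frac{x}{\langle x\rangle}.$$
So $\nabla_xH_w\in S^{-1/2}$. At $x=0$, the gradient is zero and the Hessian is $2\langle y\rangle^{-1/2}I$.

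The function $H_{\mu_1}$ is an average of $6d$ functions covered by Lemma 4.6, each with no quadratic term. Put $R=H-H_{\mu_0}$. By (A.6), (A.3), and $f_1\bar\beta=f\beta$, the function $R$ and its first and second derivatives in $x$ vanish at $x=0$, for every $y$. Its third derivatives in $x$ lie in $S^{-1/2}$.

*Step 4: The correction.* Let $\chi$ be smooth, supported in $|x|\le1$, and equal to one on $|x|\le1/2$. For small $\epsilon\in(0,1)$, put $T(x,y)=\chi(x)R(\epsilon x,y)$. By Taylor's formula, $T\in S^{-1/2}$, and each of its constants $K_{\mathbf ij}$ is $O(\epsilon^3)$.

Let $\nu$ be given by Lemma 4.7, and put $\nu_\epsilon(a,b)=\epsilon^d\nu(a,\epsilon b)$. Then
$$|\nu_\epsilon(a,b)|\le K\epsilon^{d+3}\langle(a,\epsilon b)\rangle^{-d-5/2}\le K\epsilon^{1/2}w(a,b).$$
Fix $\epsilon$ so small that $|\nu_\epsilon|\le\kappa w/2$. The measure $\mu=\mu_0+\nu_\epsilon$ then satisfies $\mu\ge\kappa w/2$ and has a finite first moment.

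For $|x|<\epsilon/2$, the image of $\nu_\epsilon$ under $(a,b)\mapsto a+b^\top x$ has density $\partial_y^2T(x/\epsilon,y)=\partial_y^2R(x,y)$. The image of $\mu$ therefore has density $\partial_y^2H(x,y)$. In particular, $\mu$ is a probability measure. If $(A,B)\sim\mu$, then $Z_x$ has the quantiles (A.2) on $\mathcal D=\{|x|<\epsilon/2\}$.

*Step 5: Failure of (ii) and (iii).* The measure $\mu$ dominates a positive density. Two independent individuals therefore reverse their order between any two points of $\mathcal D$ with positive probability, and (ii) fails.

Let $h(b)=b_1^2/|b|^2$, with $h(0)=0$. This bounded function of the direction of $b$ has no continuous version. Its Fourier transform is therefore not supported in the closed unit ball. Hence there is a real Schwartz function $\zeta$ with $\int h\zeta\ne0$ whose transform $\hat\zeta$ vanishes on that ball.

Let $\psi$ be a real Schwartz function on $\mathbb R$ with integral one and with $\hat\psi$ supported in $[-1,1]$. For $|x|\le1$ we have $\hat\psi(t)\hat\zeta(tx)=0$ for all $t$. So the image of $\psi(a)\zeta(b)$ under $a+b^\top x$ is zero. Adding a small multiple of $\psi(a)\zeta(b)$ to $\mu$ gives another integrable probability measure. It has the same quantiles on $\mathcal D$ and a different value of $\mathrm Eh(B)$, so (iii) fails. ■

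**Proof of Theorem 4.3.** By translating and rescaling $x$, assume that $x_0=0$ and $r=1$. Fix a smooth, radial, radially nonincreasing probability density $\eta$ that is supported in $|x|\le2$ and positive on $|x|\le3/2$. Write $C=C_\eta$, $k=\operatorname{tr}(W_0C)\ge0$, and $\vartheta_\tau=\theta_\tau/(\theta_\tau^\top W_0\theta_\tau)^{1/2}$.

Replacing $q_\tau(x)$ by $g_\tau(\theta_\tau^\top x)$ in the definition of $N_\tau$ gives a multiple of $\vartheta_\tau\vartheta_\tau^\top$. Hence
$$\int_0^1|N_\tau-k'(\tau)\vartheta_\tau\vartheta_\tau^\top|\,d\tau\le K\delta.$$
Since $\operatorname{tr}\{W_1C(1)\}=0$, it follows that $|\int tk'|\le K\delta$. Integrating by parts and using $t'\ge1/\Lambda$ gives $\int k\le K\delta$. A second integration by parts gives
$$\operatorname{tr}C(\tau)\le|\vartheta_\tau|^2k(\tau)-\int_0^\tau k(s)\,\big(|\vartheta_s|^2\big)'\,ds+K\delta.$$
The path $\vartheta$ is bounded and Lipschitz, so
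$$\int_0^1\operatorname{tr}C(\tau)\,d\tau\le K\delta.\tag{A.4}$$

On the other hand,
$$\int_0^1L_\tau(x)\,d\tau=\tfrac12\mathrm E\min(Z_x,Z_x')=\tfrac12\mathrm EZ_x-\tfrac14\mathrm E|Z_x-Z_x'|.$$
The Laplacian of $x\mapsto|Z_x-Z'_x|$ is $2|B-B'|$ times surface measure on the hyperplane $\{Z_x=Z_x'\}$, and is zero if $B=B'$. Therefore
$$\int_0^1\operatorname{tr}C(\tau)\,d\tau=\tfrac12\mathrm E\Big[|B-B'|\int_{\{Z_x=Z'_x\}}\eta\Big].$$
On $\mathcal S$ the hyperplane meets the closed unit ball, so the inner integral is at least a positive constant depending on $d$. With (A.4), this proves (9).

For (10), rescale so that $M=1$. Put $\Pi_\tau=I-\theta_\tau\theta_\tau^\top$ and $b_\tau=-\int q_\tau\nabla\eta$. Then $|b_\tau|\le K$ and $\int|\Pi_\tau b_\tau|\,d\tau\le K\delta$. The function $D_\tau$ in (A.1) is convex, nonnegative, and zero at the origin, so its radial derivative is at least $D_\tau(x)/|x|$. Consequently
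$$\operatorname{tr}C(\tau)=-\int\nabla D_\tau^\top\nabla\eta\ge\tfrac12\int D_\tau|\nabla\eta|\ge\tfrac12\Big|\mathrm E[B1\{U\le\tau\}]-\int_0^\tau b_s\,ds\Big|.\tag{A.5}$$

Let $0<h\le1$. By (A.4), some translate $\{\tau_j\}$ of the grid of mesh $h$, restricted to $(0,1)$, satisfies $\sum_j\operatorname{tr}C(\tau_j)\le K\delta/h$. It cuts $(0,1)$ into cells of length $h$ and at most two shorter cells. Let $\bar B$ and $\bar b$ be the conditional expectations of $B$ and $b_U$ given the cell containing $U$. By (A.5), $\mathrm E|\bar B-\bar b|\le K\delta/h$. Since $\Pi_\tau$ is Lipschitz, $\mathrm E|\Pi_U\bar b|\le K(\delta+h)$. Finally, with $U'$ the rank of the independent copy,
$$\mathrm E|B-\bar B|\le4h+h^{-1}\sum_{|J|=h}\mathrm E\big[|B-B'|\,1\{U,U'\in J\}\big].$$
Outside $\mathcal S$ we have $|B-B'|\le|Z_0-Z_0'|$. The oscillations of $\tau\mapsto q_\tau(0)$ over the cells sum to at most $2$. With (9), the last display is therefore at most $6h+K\delta/h$.

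Thus $\mathrm E|\Pi_UB|\le K(h+\delta/h)$. Take $h=\delta^{1/2}$ if $0<\delta\le1$, and let $h\to0$ if $\delta=0$. If $\delta>1$, (10) is immediate. ■

In the next two lemmas, $e$ is an analytic curve that spans $\mathbb R^d$ and is not noncancelling. For $v\ne0$, the function $v^\top e$ has finitely many zeros.

LEMMA 4.4. *For every integer $p\ge1$ there is $c\in C^\infty[0,1]$, equal to $s^{p-1}$ near $0$ and to $-(1-s)^{p-1}$ near $1$, such that $C(s)=\int_0^sc\,ee^\top$ satisfies $C(s)\succ0$ on $(0,1)$ and $C(1)=0$.*

**Proof.** Let $c_0\ne0$ solve (7) for $e$, and put $C_0(s)=\int_0^sc_0ee^\top$. We first show that $C_0$ is nonsingular somewhere.

Suppose that its maximal rank is less than $d$. Let $O\subset(0,1)$ be a component of the open set on which this rank is attained. On $O$, the orthogonal projection $\Pi\ne0$ onto $\ker C_0$ is locally absolutely continuous. Differentiating $C_0\Pi=0$ gives
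$$c_0ee^\top\Pi+C_0\Pi'=0\quad\text{a.e.}$$
Multiplying on the left by $\Pi$ gives $c_0\Pi e=0$, and hence $C_0\Pi'=0$. Thus $\Pi'=\Pi\Pi'$ and, by transposition, $\Pi'=\Pi'\Pi$. Then $\Pi'=(\Pi^2)'=2\Pi'$, so $\Pi$ is constant.

Now $\Pi e$ has finitely many zeros, so $c_0=0$ almost everywhere on $O$. Hence $C_0$ is constant on the closure of $O$ and has maximal rank at its left endpoint. This contradicts either the choice of $O$ or $C_0(0)=0$.

We may therefore fix a compact interval $J\subset(0,1)$, with nonempty interior, on which $C_0\succeq\rho I$ for some $\rho>0$. For small $\epsilon$, let $c_1$ equal $|c_0|+1$ on $(0,\epsilon)$, $-|c_0|-1$ on $(1-\epsilon,1)$, and $c_0$ elsewhere. For $\epsilon\le s\le1-\epsilon$,
$$\int_0^sc_1ee^\top=C_0(s)+E_-,\qquad-\int_s^1c_1ee^\top=C_0(s)+E_+,$$
where the constant matrices $E_\pm\succ0$ tend to zero with $\epsilon$.

Approximate $c_1$ in $L^1$ by a smooth $c_2$ that has the required form at the endpoints, is positive on $(0,\epsilon]$, and is negative on $[1-\epsilon,1)$. A close enough approximation has three properties.

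- The matrix $\int_0^sc_2ee^\top$ is positive definite on $(0,1-\epsilon]$, and is at least $\rho I$ on $J$.
- The matrix $-\int_s^1c_2ee^\top$ is positive definite on $[\epsilon,1)$.
- The total $F=\int_0^1c_2ee^\top$ tends to zero with $\epsilon$.

The map $g\mapsto\int g\,ee^\top$ sends the smooth functions supported in $J$ onto the span of $\{e(s)e(s)^\top:0\le s\le1\}$. Indeed, a quadratic form that vanishes on $e(J)$ vanishes on the whole curve, by analyticity. Fix a linear right inverse of this map, and let $g$ be the image of $F$. For small $\epsilon$ we have $\int|g|<\rho$. Then $c=c_2-g$ has the required properties. ■

LEMMA 4.5. *Let $C$ be as in Lemma 4.4, and let $k$ be the largest order of vanishing of a function $v^\top e$, $v\ne0$, at an endpoint. There are $\chi_1,\chi_2,\chi_3\in C^\infty[0,1]$ with $\sum\chi_j^2=1$, and square matrices $\Gamma_j$ with $C=\Gamma_j\Gamma_j^\top$ near the support of $\chi_j$, such that*
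$$\{s(1-s)\}^{-p/2}\Gamma_j\qquad\text{and}\qquad\{s(1-s)\}^{p/2+k}\Gamma_j^{-1}$$
*extend smoothly to a neighborhood of that support in $[0,1]$.*

**Proof.** Gaussian elimination on the Taylor coefficients at $0$ gives $e(s)=P\Delta(s)g(s)$. Here $P$ is constant and invertible, $\Delta(s)=\operatorname{diag}(s^{k_1},\dots,s^{k_d})$ with distinct integers $0\le k_i\le k$, and $g$ is analytic with $g_i(0)=1$. Near zero,
$$C=s^pP\Delta\tilde C\Delta P^\top,\qquad\tilde C_{ij}(s)=\int_0^1u^{p-1+k_i+k_j}g_i(su)g_j(su)\,du.$$
The matrix $\tilde C(0)$ is a Gram matrix of distinct monomials, so it is positive definite. Take $\Gamma_1=s^{p/2}P\Delta\tilde C^{1/2}$ near $0$, the analogous $\Gamma_3$ near $1$, and $\Gamma_2=C^{1/2}$ on $(0,1)$. Choose the $\chi_j$ subordinate to these three sets. ■

LEMMA 4.6. *Let $g\in S^{-17/8}$, $\beta\in S^{7/8}$, and $\Xi=\Xi^\top\in S^{3/4}$ be functions of $a$. Put $\ell=\beta^\top x+\frac12x^\top\Xi x$ and*
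$$H[g,\ell](x,y)=\int\{y-a-\ell(x,a)\}_+\,g(a)\,da.$$
*For $x$ in a small ball, the third derivatives of $H=H[g,\ell]$ in $x$ lie in $S^{-1/2}$. At $x=0$,*
$$H=\int(y-a)_+g\,da,\qquad\nabla_xH=-\int_{-\infty}^yg\beta,\qquad\nabla_x^2H=(g\beta\beta^\top)(y)-\int_{-\infty}^yg\Xi.\tag{A.6}$$

**Proof.** On a small ball, $|\partial_a\ell|\le1/2$. The equation $a+\ell(x,a)=y$ then has a unique smooth solution $a(x,y)$, and $\langle a(x,y)\rangle$ is comparable to $\langle y\rangle$. Differentiation gives
$$\nabla_xH=-\int_{-\infty}^{a(x,y)}g\,\nabla_x\ell,\qquad\nabla_x^2H=\frac{g\,\nabla_x\ell\,\nabla_x\ell^\top}{1+\partial_a\ell}\bigg|_{a(x,y)}-\int_{-\infty}^{a(x,y)}g\Xi,$$
which proves (A.6).

On functions evaluated at $a(x,y)$, the derivatives in $y$ and $x_i$ act as
$$\frac1{1+\partial_a\ell}\,\partial_a\qquad\text{and}\qquad\partial_{x_i}-\frac{\partial_{x_i}\ell}{1+\partial_a\ell}\,\partial_a.$$
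The first maps $S^m$ into $S^{m-1}$, and the second maps $S^m$ into itself.

The fraction in $\nabla^2_xH$ lies in $S^{-3/8}$. Its partial derivative in $x_i$ lies in $S^{-1/2}$, because $\nabla_x^2\ell\in S^{3/4}$ and $\partial_{x_i}\partial_a\ell\in S^{-1/8}$. The term involving $\partial_a$ also lowers its order by $1/8$. The derivative of the integral has order $-17/8+3/4+7/8=-1/2$. Every third derivative in $x$ is thus an element of $S^{-1/2}$ evaluated at $a(x,y)$. Repeated use of the two operators gives the required bounds. ■

The last lemma uses the classical Fourier inversion of the Radon transform; see Hoderlein, Klemelä, and Mammen (2010) for its role in random coefficient models. What we need from it is the pointwise bound.

LEMMA 4.7. *Let $T(x,y)$ be smooth on $\mathbb R^{d+1}$, vanish for $|x|\ge1$, and obey the bounds of $S^{-1/2}$. Let $\|T\|$ be the largest of its constants $K_{\mathbf ij}$ with $|\mathbf i|+j\le d+3$. There is a real function $\nu$ with*
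$$|\nu(a,b)|\le K_d\|T\|\langle(a,b)\rangle^{-d-5/2}$$
*whose image under $(a,b)\mapsto a+b^\top x$ has density $\partial_y^2T(x,\cdot)$, for every $x$.*

**Proof.** First let $d$ be even, and allow $T$ to be supported in $|x|\le2$. Define
$$\nu(a,b)=(-1)^{d/2}(2\pi)^{-d}\int(\partial_y^{d+2}T)(x,a+b^\top x)\,dx.$$
If $|b|\le1$ or $|a|\ge4|b|$, then $\langle a+b^\top x\rangle\ge\langle(a,b)\rangle/K$ for $|x|\le2$, and the bound follows.

Otherwise, let $\partial_u$ be the derivative in the first argument in the direction $b/|b|$. For smooth $F$ with compact support in $x$, the derivative of $F(x,a+b^\top x)$ in that direction has integral zero. Hence
$$|b|\int(\partial_yF)(x,a+b^\top x)\,dx=-\int(\partial_uF)(x,a+b^\top x)\,dx.$$
Applying this identity $d+2$ times gives
$$|\nu(a,b)|\le K\|T\|\,|b|^{-d-2}\int_{|x|\le2}\langle a+b^\top x\rangle^{-1/2}dx\le K\|T\|\,|b|^{-d-5/2}.$$
This proves the bound in the remaining case. In particular, $\nu$ is integrable.

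Let $\hat g(x,t)$ be the Fourier transform in $y$ of $g=\partial_y^2T$. It decreases rapidly in $t$, uniformly in $x$. The substitution $\omega=tx$ has Jacobian $t^d$. It shows that $\hat g(\omega/t,t)$ is integrable on $\mathbb R^{1+d}$ and has inverse transform $\nu$. By Fourier inversion and continuity, $\hat\nu(t,tx)=\hat g(x,t)$ for all $x$ and $t$. This is the assertion about images.

If $d$ is odd, apply the even case to $T(x,y)\chi(x_{d+1})$, where $\chi$ is smooth, is supported in $[-1,1]$, and has $\chi(0)=1$. Integrate the resulting function over $b_{d+1}$ and use its images at the points $(x,0)$. The integration changes the exponent in the bound from $-d-7/2$ to $-d-5/2$. ■
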